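# A Short Proof of Asymptotic Optimality for Uncertain MDP Abstractions with Vanishing Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gracia and Lahijanian proved that sound uncertain MDP (UMDP) abstractions are asymptotically optimal for finite-horizon temporal logic objectives whenever the Wasserstein diameters of their ambiguity sets vanish under refinement. They assume finitely many actions, Lipschitz dynamics, a bounded transition density, compact safe and disturbance sets, and labeled regions with null boundaries. We give a short proof of their theorem under the same assumptions. Its core is one induction, which compares the true value function at one state with the abstract value function at a second, arbitrary state. Neither function has to be shown continuous. The induction also yields an explicit error bound that does not depend on the formula.

## I. Introduction

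Controllers for safety-critical stochastic systems are often synthesized on a finite *uncertain MDP* (UMDP) that abstracts the dynamics. The synthesis returns a controller and an interval containing its probability of satisfying the specification. The interval is useful only if it is narrow, and refining the abstraction need not narrow it. Gracia and Lahijanian [1, Theorem 1] showed that, for regular systems and finite horizons, it does shrink to the optimal probability under a condition they call *vanishing ambiguity*. The obstacle in the proof is that the functions being integrated jump across the boundaries of the labeled regions. This note asks: *how much analysis is needed to handle these jumps?*

The proof in [1] uses six lemmas. It first establishes uniform continuity of the true value functions, by removing a layer around the boundaries and applying McShane's extension theorem with concave moduli of continuity. It then splits the one-step error into three terms. One of these needs a second extension argument and an estimate of the mass that an adversarial distribution places in the layer. Finally, a non-expansiveness lemma propagates the error over the horizon. The same authors apply the criterion to data-driven abstractions in [2].

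Earlier convergence results cover safety probabilities for MDP abstractions of systems with regular kernels [3] and for interval MDP abstractions [4]. Works [5], [6] study limits of dynamic programs through continuous convergence, in which the state and the model vary together. Work [7] uses couplings of concrete and abstract transitions in robust dynamic programming for temporal logic. The closest estimate to ours is that of Neufeld and Sester [8], who compare Wasserstein-robust and nominal discounted values for Lipschitz rewards. They use one coupling induction for regularity and another for the error.

We borrow the idea of varying the state together with the model from [5], [6], the coupling step from [7], [8], and the boundary layer from [1]. We treat a jump as in the classical bound of the Kolmogorov distance by the square root of the Wasserstein distance [9, Proposition 1.2]. Our contributions, in the setting of [1], are (i) a single induction hypothesis that combines these ingredients and replaces the six lemmas, and (ii) the explicit error bound that follows from it. The only outside facts used are the translation of formulas into automata, finite-horizon dynamic programming, and the triangle inequality for the Wasserstein distance.

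## II. Basic Notation

All sets, functions and controllers are Borel. We write $\mathbf 1_D$ for the indicator of a set $D$, $\partial D$ for its boundary, $\mathcal P(D)$ for the probability measures on it, and $\mathcal L$ for Lebesgue measure. For probability measures $\mu,\nu$ on a compact subset of $\mathbb R^n$, the Wasserstein distance is
$$\mathcal W(\mu,\nu):=\inf_\pi\int\|x'-y'\|\,d\pi(x',y'),$$
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. It satisfies the triangle inequality [10, Chapter 6].

## III. Problem Formulation

The setting is that of [1]. The state evolves in $X\subseteq\mathbb R^n$ according to
$$x_{t+1}=f(x_t,a_t,w_t).$$
Actions belong to a finite set $A$, and the disturbances are i.i.d. with law $P_W$ on a compact set $W\subset\mathbb R^d$. Let $\mathcal T_{x,a}$ be the law of $f(x,a,w)$ when $w\sim P_W$.

A finite partition $R$ divides $X$ into *regions*, one of which is the complement $X_{\rm unsafe}$ of the safe set $X_{\rm safe}$. The labeling $L:X\to2^{\rm AP}$, over a finite set ${\rm AP}$ of atomic propositions, is constant on each region. The proposition $\mathfrak p_{\rm safe}$ holds exactly on $X_{\rm safe}$. The following assumptions are in force throughout.

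**Assumption 1.** $X_{\rm safe}$ is compact, and every region has a Lebesgue-null boundary.

**Assumption 2.** The measures $\mathcal T_{x,a}$ have Lebesgue densities bounded by a common constant $\overline\tau<\infty$.

**Assumption 3.** For some $L_f\ge0$ and all arguments,
$$\|f(x,a,w)-f(y,a,w')\|\le L_f(\|x-y\|+\|w-w'\|).$$

A specification is a formula $\varphi=\square\mathfrak p_{\rm safe}\wedge\varphi'$ of linear temporal logic over finite traces (LTL$_f$) [11]. A controller $\kappa$ selects each action from the trajectory so far. Given a horizon $T\in\mathbb N_0$, let $\Pr^\kappa_{x_0}[\varphi,T]$ be the probability under $\kappa$ that $L(x_0)\cdots L(x_t)$ satisfies $\varphi$ for some $t\le T$. Let $\Pr^*_{x_0}[\varphi,T]$ be its supremum over controllers.

**Problem 1.** Given $\varphi$, $T$ and $\varepsilon>0$, find a controller $\kappa$ and functions $\underline p,\overline p$ such that, for every $x_0\in X$, the interval $[\underline p(x_0),\overline p(x_0)]$ has length at most $\varepsilon$ and contains both $\Pr^\kappa_{x_0}[\varphi,T]$ and $\Pr^*_{x_0}[\varphi,T]$.

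*Overview of the Approach.* We bound the difference between the true value at $x$ and the abstract value at $y$ by an affine function of $\|x-y\|$. To advance one step, we couple the two successors. If they lie in the same region, the previous bound applies. If not, either the true successor is near a boundary, which has small probability, or the successors are far enough apart that the affine bound is at least $1$. The proofs are in Appendix A.

## IV. Abstraction-Based Controller Design

This section recalls the construction to which the theorem applies.

### A. UMDP Abstraction

Put $X_{\rm abs}:=X_{\rm safe}\cup f(X_{\rm safe}\times A\times W)$. This set is compact by Assumptions 1 and 3.

**Definition 1 (Sound Abstraction).** An abstraction $\mathcal U^\eta$ of size at most $\eta>0$ consists of:

- a finite partition of $X_{\rm abs}$ into *cells*, each of diameter at most $2\eta$ and contained in one region;
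- a set $S^\eta$ containing one representative point from each cell, with $\rho(x)$ denoting the representative of the cell of $x$;
- a closed *ambiguity set* $\Gamma_{s,a}\subseteq\mathcal P(S^\eta)$ for each $s\in S^\eta$ and $a\in A$, with unsafe states absorbing.

For $x\in X_{\rm safe}$, let $\mathcal T^\eta_{x,a}$ be the law of $\rho(f(x,a,w))$. The abstraction is *sound* if $\mathcal T^\eta_{x,a}\in\Gamma_{\rho(x),a}$ for all $x\in X_{\rm safe}$ and $a\in A$. An *abstraction procedure* supplies a sound $\mathcal U^\eta$ for each $\eta>0$.

**Definition 2 (Ambiguity Diameter).**
$$\phi(\mathcal U^\eta):=\max_{s\in S^\eta\cap X_{\rm safe},\ a\in A}\ \sup_{\gamma,\gamma'\in\Gamma_{s,a}}\mathcal W(\gamma,\gamma').$$
A procedure has *vanishing ambiguity* if $\phi(\mathcal U^\eta)\to0$ as $\eta\to0$.

The partitions need not be nested, and the ambiguity sets need not be convex.

### B. Robust Dynamic Programming

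The traces satisfying $\varphi$ are those accepted by a deterministic finite automaton $(Z,z_{\rm init},2^{\rm AP},\delta,Z_{\rm acc})$ [11]. An unsafe label sends it to a rejecting sink. For $v:X_{\rm safe}\times Z\to[0,1]$, define the value of arriving at $x$ from automaton state $z$ by
$$v^z(x):=\begin{cases}v\big(x,\delta(z,L(x))\big),&x\in X_{\rm safe},\\0,&x\in X_{\rm unsafe}.\end{cases}$$

The true, pessimistic and optimistic value functions $v_k,\underline v_k,\overline v_k$ are defined on $X_{\rm safe}\times Z$. All three equal $\mathbf 1_{Z_{\rm acc}}(z)$ at $k=0$, and equal $1$ for every $k$ when $z\in Z_{\rm acc}$. For $z\notin Z_{\rm acc}$,
$$v_{k+1}(x,z):=\max_{a\in A}\int v_k^z\,d\mathcal T_{x,a},\tag{1}$$
$$\underline v_{k+1}(x,z):=\max_{a\in A}\ \min_{\gamma\in\Gamma_{\rho(x),a}}\int\underline v_k^z\,d\gamma,\tag{2}$$
$$\overline v_{k+1}(x,z):=\max_{a\in A}\ \max_{\gamma\in\Gamma_{\rho(x),a}}\int\overline v_k^z\,d\gamma.\tag{3}$$
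These are the iterates of [1] restricted to safe states. Indeed, the value at the rejecting sink is zero, and the cellwise infimum taken in [1] has no effect because $\underline v_k$ and $\overline v_k$ are already constant on cells.

Robust dynamic programming returns the functions $\underline p^\eta:=\underline v_T^{z_{\rm init}}$ and $\overline p^\eta:=\overline v_T^{z_{\rm init}}$ on $X$, together with a controller $\kappa^\eta$. To define it, let $\sigma_k(\rho(x),z)$ be any maximizing action in (2), and let $z_t$ be the automaton state after reading $L(x_0)\cdots L(x_t)$. At time $t$, the controller plays $\sigma_{T-t-1}(\rho(x_t),z_t)$. Its actions after acceptance or after leaving $X_{\rm safe}$ are immaterial.

The next proposition is standard and is also the starting point of [1]. We include a proof for completeness.

**Proposition 1.** For a sound abstraction and every $x_0\in X$,
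$$\underline p^\eta(x_0)\le\Pr\nolimits^{\kappa^\eta}_{x_0}[\varphi,T]\le\Pr\nolimits^*_{x_0}[\varphi,T]=v_T^{z_{\rm init}}(x_0)\le\overline p^\eta(x_0).$$

**Definition 3 (Asymptotic Optimality).** An abstraction procedure is *asymptotically optimal* if, for every specification $\varphi$ and horizon $T$, the quantities $\underline p^\eta(x_0)$, $\overline p^\eta(x_0)$ and $\Pr^{\kappa^\eta}_{x_0}[\varphi,T]$ converge to $\Pr^*_{x_0}[\varphi,T]$ as $\eta\to0$, uniformly in $x_0\in X$.

## V. Near-Optimal Control

Fix a sound abstraction $\mathcal U^\eta$ and a width $h>0$. Define the boundary layer
$$D_h:=\{x\in X_{\rm abs}:\ \|x-y\|<h\text{ for some }y\in X\text{ outside the region of }x\}$$
and the constants
$$\lambda:=\max\{1,L_f\},\qquad\Delta:=\phi(\mathcal U^\eta)+2\eta,\qquad e_k:=k\,\overline\tau\,\mathcal L(D_h)+\frac{\Delta}{h}\sum_{j=0}^{k-1}\lambda^j.$$
The theorem needs only the case $x=y$ of the following lemma. Allowing $x\ne y$ is what makes the induction close.

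**Lemma 1 (Two-State Comparison).** Let $\hat v$ stand for either $\underline v$ or $\overline v$. For all $k\ge0$, $x,y\in X_{\rm safe}$ and $z\in Z$,
$$|v_k(x,z)-\hat v_k(y,z)|\le e_k+\frac{\lambda^k}{h}\|x-y\|.\tag{4}$$

The second assertion of the next theorem is [1, Theorem 1].

**Theorem 1 (Asymptotic Optimality).** Let Assumptions 1–3 hold. For every sound abstraction $\mathcal U^\eta$, specification $\varphi$, horizon $T\in\mathbb N_0$, state $x_0\in X$ and width $h>0$, each of $\underline p^\eta(x_0)$, $\overline p^\eta(x_0)$ and $\Pr^{\kappa^\eta}_{x_0}[\varphi,T]$ differs from $\Pr^*_{x_0}[\varphi,T]$ by at most
$$e_T=T\,\overline\tau\,\mathcal L(D_h)+\frac{\phi(\mathcal U^\eta)+2\eta}{h}\sum_{j=0}^{T-1}\lambda^j.\tag{5}$$
Consequently, every abstraction procedure with vanishing ambiguity is asymptotically optimal.

Completeness of the refinement algorithm of [1] follows.

**Corollary 1 (Completeness).** Under Assumptions 1–3, take a procedure with vanishing ambiguity and a sequence $\eta_i\to0$. Run robust dynamic programming on $\mathcal U^{\eta_1},\mathcal U^{\eta_2},\dots$ until $\sup_X(\overline p^{\eta_i}-\underline p^{\eta_i})\le\varepsilon$. This loop terminates, and its output solves Problem 1.

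**Remark 1.** Suppose in addition that $\mathcal L(D_h)=O(h)$, as is the case when the safe regions are polytopes. For a fixed system and horizon, choosing $h=\sqrt\Delta$ in (5) gives an error $O(\sqrt\Delta)$, uniformly over specifications. Appendix B shows that the exponent $1/2$ cannot be increased for general sound abstractions.

## Appendix

### A. Proofs

**Proof of Proposition 1.** Define $J_k$ in the same way as $v_k$, but use the action $\sigma_k(\rho(x),z)$ in place of the maximum in (1). Finite-horizon dynamic programming [12] gives
$$\Pr\nolimits^{\kappa^\eta}_{x_0}[\varphi,T]=J_T^{z_{\rm init}}(x_0),\qquad\Pr\nolimits^*_{x_0}[\varphi,T]=v_T^{z_{\rm init}}(x_0).$$
Indeed, condition on a history up to time $t$ that is safe and was not accepted earlier. By backward induction on $t$, the probability of success is $J_{T-t}(x_t,z_t)$ under $\kappa^\eta$. It is at most $v_{T-t}(x_t,z_t)$ under any controller, with equality for the one that always picks the first maximizer in (1).

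It remains to show that $\underline v_k\le J_k$ and $v_k\le\overline v_k$. Both are equalities if $k=0$ or $z\in Z_{\rm acc}$. Assume them for $k$, and let $z\notin Z_{\rm acc}$. The functions $\underline v_k^z$ and $\overline v_k^z$ are constant on cells, so each has the same integral under $\mathcal T_{x,a}$ as under $\mathcal T^\eta_{x,a}\in\Gamma_{\rho(x),a}$. Hence
$$\underline v_{k+1}(x,z)\le\int\underline v_k^z\,d\mathcal T_{x,\sigma_k(\rho(x),z)}\le J_{k+1}(x,z),$$
$$v_{k+1}(x,z)\le\max_{a\in A}\int\overline v_k^z\,d\mathcal T_{x,a}\le\overline v_{k+1}(x,z).\qquad\blacksquare$$

**Proof of Lemma 1.** The left side of (4) is zero if $k=0$ or $z\in Z_{\rm acc}$. Assume (4) for $k$, and fix $z\notin Z_{\rm acc}$. We claim that for all $x',y'\in X_{\rm abs}$,
$$|v_k^z(x')-\hat v_k^z(y')|\le e_k+\mathbf 1_{D_h}(x')+\frac{\lambda^k}{h}\|x'-y'\|.\tag{6}$$
There are three cases.

- If both points are unsafe, the left side is zero.
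- If they lie in the same safe region, they have the same label, and (4) applies at the automaton state $\delta(z,L(x'))$.
- If they lie in different regions, then $x'\in D_h$ or $\|x'-y'\|\ge h$. The right side is then at least $1$, while the left side is at most $1$.

Now let $x,y\in X_{\rm safe}$, $a\in A$ and $\gamma\in\Gamma_{\rho(y),a}$. For every $w$, the points $f(x,a,w)$ and $\rho(f(y,a,w))$ are at most $\lambda\|x-y\|+2\eta$ apart. By soundness, $\mathcal T^\eta_{y,a}$ and $\gamma$ lie in the same ambiguity set. Therefore
$$\mathcal W(\mathcal T_{x,a},\gamma)\le\mathcal W(\mathcal T_{x,a},\mathcal T^\eta_{y,a})+\mathcal W(\mathcal T^\eta_{y,a},\gamma)\le\lambda\|x-y\|+\Delta.$$
Integrate (6) against a coupling of $\mathcal T_{x,a}$ and $\gamma$, and take the infimum over couplings. Since $\mathcal T_{x,a}(D_h)\le\overline\tau\mathcal L(D_h)$ by Assumption 2,
$$\begin{aligned}\left|\int v_k^z\,d\mathcal T_{x,a}-\int\hat v_k^z\,d\gamma\right|&\le e_k+\overline\tau\mathcal L(D_h)+\frac{\lambda^k}{h}\big(\lambda\|x-y\|+\Delta\big)\\&=e_{k+1}+\frac{\lambda^{k+1}}{h}\|x-y\|.\end{aligned}$$
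This bound depends on neither $\gamma$ nor $a$. It is therefore preserved by taking the minimum or maximum over $\gamma$, and then the maximum over $a$, in (1)–(3). This proves (4) for $k+1$. $\blacksquare$

**Proof of Theorem 1.** If $x_0$ is unsafe, all four quantities are zero. Otherwise, apply Lemma 1 with $k=T$, $x=y=x_0$ and $z=\delta(z_{\rm init},L(x_0))$. It places $\underline p^\eta(x_0)$ and $\overline p^\eta(x_0)$ within $e_T$ of $v_T^{z_{\rm init}}(x_0)=\Pr^*_{x_0}[\varphi,T]$. By Proposition 1, $\Pr^{\kappa^\eta}_{x_0}[\varphi,T]$ lies between them. This proves the bound (5).

As $h\downarrow0$, the sets $D_h$ decrease to a subset of the null set $\bigcup_{r\in R}\partial r$. They lie in the compact set $X_{\rm abs}$, so $\mathcal L(D_h)\to0$. Note that they do not depend on the abstraction. Vanishing ambiguity gives $\Delta\to0$ as $\eta\to0$. With $h=\sqrt\Delta$, the bound (5) thus tends to zero, independently of $x_0$. $\blacksquare$

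**Proof of Corollary 1.** By Theorem 1, $\sup_X(\overline p^{\eta_i}-\underline p^{\eta_i})\to0$, so the loop stops. By Proposition 1, the returned interval contains both probabilities in Problem 1. $\blacksquare$

### B. Sharpness of the Exponent

Take $X=\mathbb R$, $X_{\rm safe}=W=[-1,1]$, a single action, and $f(x,a,w)=w$ with $w$ uniform on $W$. The safe regions are $[-1,0)$ and the goal $[0,1]$. Let $\varphi=\square\mathfrak p_{\rm safe}\wedge\Diamond\mathfrak p_{\rm goal}$ and $T=1$. Assumptions 1–3 hold, and $\mathcal L(D_h)=O(h)$.

For an integer $N\ge1$, divide $[-1,1]$ into intervals of length $2\eta=N^{-2}$, represented by their midpoints. Let $\gamma_0$ be uniform on the midpoints. Obtain $\gamma_1$ from $\gamma_0$ by moving each atom in $[-1/N,0)$ to the right by $1/N$. Set $\Gamma_{s,a}=\{\gamma_0,\gamma_1\}$ for every $s$. This abstraction is sound because $\mathcal T^\eta_{x,a}=\gamma_0$.

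The mass moved is $1/(2N)$, so $\phi(\mathcal U^\eta)\le1/(2N^2)$ and $\Delta\le3/(2N^2)$. All of that mass enters the goal. Hence, for $x_0\in[-1,0)$,
$$\overline p^\eta(x_0)-\Pr\nolimits^*_{x_0}[\varphi,1]=\frac1{2N}\ge\sqrt{\Delta/6},$$
while $\Delta\to0$ as $N\to\infty$.
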